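# Linked digraphs and orbits: a short proof by blocks of imprimitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barto, Bodor, Kozik, Mottet and Pinsker proved a dichotomy for finite smooth $k$-linked digraphs whose $k$-th relational power is not full. Together with the orbits of a suitable group, such a digraph defines, by ranked primitive positive formulas, either a smaller smooth $k$-linked induced subdigraph or the disjunction of two copies of a proper equivalence on a subset. We give a short, self-contained proof, valid for every permutation group on the vertex set. It uses parameters freely and removes them by observing that certain minimal sets are blocks of imprimitivity. This replaces the part of Rosenberg's classification of maximal clones on which the original proof rests.

## I. Introduction

### A. The story so far

Hell and Nešetřil [2] showed that $H$-coloring is NP-complete for every finite loopless non-bipartite graph $H$. Barto, Kozik and Niven [3] extended this to finite loopless smooth digraphs of algebraic length 1. The reason for hardness is structural: with its vertices as parameters, such a digraph pp-interprets every finite structure. Both theorems have since received shorter proofs, among them one by absorption [4] and, for undirected graphs, one by topology [5].

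Naming every vertex is not an option in an infinite structure. This led Barto, Bodor, Kozik, Mottet and Pinsker [1] to ask what remains true when only the orbits of a group are available, or when the hypotheses hold only modulo a group. Their main theorem for finite digraphs [1, Theorem 7] addresses both questions, and has the following two consequences.

**Theorem 1** ([1, Theorem 1]). *A finite, smooth, linked and loopless digraph $\mathfrak A$, expanded by the orbits of any group $\mathcal G\le\operatorname{Aut}(\mathfrak A)$, pp-interprets every finite structure.*

**Theorem 2** ([1, Theorem 2]). *A finite smooth digraph $\mathfrak A$ pp-interprets every finite structure with parameters, provided that $\mathfrak A/\mathcal G$ is loopless and of algebraic length 1 for some $\mathcal G\le\operatorname{Aut}(\mathfrak A)$.*

The proof of the main theorem in [1] runs through eleven lemmas (Lemmas 13–23) and an appendix. It handles totally symmetric, totally reflexive relations and four kinds of central relations. It twice invokes a step of Rosenberg's classification [6], and it builds a first disjunction by two separate constructions, according to the kind of central relation found. Brunar, Kozik, Nagy and Pinsker [7] later used such disjunctions for $\omega$-categorical digraphs expanded by unions of pairs of orbits. We know of no earlier simplification of the finite theorem itself.

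### B. Contributions

*1) The main theorem, revisited.* We prove [1, Theorem 7] in full, ranks included, as Theorem 5 below. The proof occupies Section IV, has six short lemmas, and quotes no outside result. For completeness we also deduce Theorems 1 and 2 from it, along the lines of [1]. The results of [1] on $\omega$-categorical structures (Theorems 3 and 4 there) are not treated.

*2) Blocks in place of Rosenberg's argument.* With parameters, a central subset is easy to find. The work in [1] goes largely into keeping every relation invariant under the group, and we do not try to do so. We take a *minimal* central subset. Its translates are pairwise equal or disjoint, so either it is invariant, or its translates are the classes of an invariant equivalence. That equivalence turns out to be central itself, which is all the next step needs. At the end of the proof, the same dichotomy is applied to a minimal set $V$ for which "$x\in V$ or $y\in V$" is definable.

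These two arguments, in Lemmas 12 and 14, are what is new here. They replace both uses of Rosenberg's classification and all totally reflexive relations. What is left is one notion of centrality and one construction of a first disjunction.

*3) Borrowed ingredients.* The other lemmas adapt known ideas and are proved in full.

- Lemma 8 is a ranked form of the standard way to simulate constants in a core [8]. Orbits are used in this way inside several formulas of [1].
- Lemma 9 combines the passage to a smooth subset from [4] and [1, Lemma 19] with the deletion of conjuncts from [1, Lemmas 20 and 23].
- Lemma 11 is the common-neighbor argument of [4] and [9]; see also [10, Proposition 4.2].
- Lemma 13 keeps the maximal neighborhood and the middle vertex of [1, Lemma 18], without the group.

## II. Preliminaries

### A. Relations

A *pp-formula* is built from atomic formulas, equalities included, by conjunction and existential quantification. A definition *with parameters* may also use the singletons $\{a\}$. A structure $\mathfrak A$ *pp-interprets* $\mathfrak B$ if some subset of a power $A^d$ maps onto $B$ so that the preimages of $B$, of equality, and of the relations of $\mathfrak B$ are pp-definable in $\mathfrak A$.

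For binary relations, $R+S$ is the composition, $mR$ the $m$-fold composition, and $R^{-1}$ the converse. The image of a set $X$ under $R$ is $X+R$. An equivalence is *proper* if it has at least two classes.

For relations $R,S$ on a set, $\operatorname{OR}(R,S)$ is the relation on the same set given by $R(\bar x)\vee S(\bar y)$. In particular, for an equivalence $\alpha$ on a subset $B$ of the domain,
$$\operatorname{OR}(\alpha,\alpha)=(\alpha\times B^2)\cup(B^2\times\alpha),$$
which is the relation constructed in [1, Lemma 23]. All other disjunctions are formed on the whole domain. The following is folklore (cf. [1, Proposition 5]); the Appendix has a proof.

**Proposition 3.** *Suppose that all endomorphisms of a finite structure are bijective, and that it pp-defines $\operatorname{OR}(\alpha,\alpha)$ for a proper equivalence $\alpha$ on a subset. Then it pp-interprets every finite structure.*

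### B. Connectivity in digraphs

A digraph $\mathfrak A=(A;\to)$ is *smooth* if every vertex has an in-neighbor and an out-neighbor. The subdigraph induced on $B$ is $\mathfrak A|_B$. The *smooth part* of $D\subseteq A$ consists of the vertices lying on two-way infinite directed walks inside $D$. It induces a smooth digraph. If $|D|\le n$, it is the set of midpoints of directed walks of length $2n$ inside $D$.

Let $\mathfrak A$ be smooth. We write $(k{\to})$ for the $k$-fold composition of $\to$, and call $L_k=(k{\to})+(k{\to})^{-1}$ the *$k$-link relation*. Its transitive closure is the *$k$-linkness equivalence*. If this equals $A^2$, then $\mathfrak A$ is *$k$-linked*; *linked* means 1-linked.

For any binary relation $M$ on at most $n$ points, $M+M^{-1}$ is symmetric and is reflexive on the domain of $M$. Hence $n(M+M^{-1})$ is its transitive closure, and is an equivalence on the domain of $M$.

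A walk may traverse edges in either direction. Its *algebraic length* counts forward steps as $+1$ and backward steps as $-1$. A digraph has *algebraic length 1* if some closed walk does. The next fact is needed only for Theorem 7.

**Fact 4** ([4, Claim 3.8]). *For a finite smooth digraph, being weakly connected and of algebraic length 1 is equivalent to being $k$-linked for some $k$.*

### C. Groups and orbits

The *orbits* of a permutation group $\mathcal G$ on $A$ are its orbits on tuples of all lengths, viewed as relations on $A$. The vertices of $\mathfrak A/\mathcal G$ are the orbits on points, and its edges are the images of the edges of $\mathfrak A$.

## III. Loops and pseudoloops

### A. Ranks and the main theorem

We recall the ranked definitions of [1]. A *ranked relation* has an integer, its *rank*, attached to each coordinate. It is *0-ranked* if all these integers are 0. Equality, orbits and singletons are taken to be 0-ranked, and $\to_{01}$ is $\to$ with ranks $(0,1)$.

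An *rpp-formula* is a pp-formula whose variables carry ranks. In each conjunct, these must agree with the ranks of the relation up to an additive constant. The defined relation inherits the ranks of the free variables. For the relations just listed, the rule says that $x\to y$ requires $\operatorname{rank}(y)=\operatorname{rank}(x)+1$, and that every other conjunct stays within one rank. All ranks in a formula may be shifted by a constant, so rpp-definitions can be substituted into one another.

**Theorem 5** (Main theorem). *Let $k\ge1$, let $\mathfrak A=(A;\to)$ be a finite smooth $k$-linked digraph with $(k{\to})\ne A^2$, and let $\mathcal G$ be any permutation group on $A$. Then at least one of the following is rpp-definable from $\to_{01}$ and the 0-ranked orbits of $\mathcal G$:*

1. *a nonempty set $B\subsetneq A$ for which $\mathfrak A|_B$ is smooth and $k$-linked;*
2. *the 0-ranked relation $\operatorname{OR}(\alpha,\alpha)$, where $\alpha$ is a proper equivalence on a subset of $A$.*

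In [1, Theorem 7], $\mathcal G$ is required to be the projection of a group of ranked automorphisms. We have no need of this hypothesis, so Theorem 5 contains that theorem.

### B. Loops from orbits

**Theorem 6** ([1, Theorem 8]). *For a finite smooth linked digraph $\mathfrak A$ and $\mathcal G\le\operatorname{Aut}(\mathfrak A)$, the relation $\to$ and the orbits of $\mathcal G$ pp-define either a nonempty set $B$ with $B^2\subseteq{\to}$, or $\operatorname{OR}(\alpha,\alpha)$ for a proper equivalence $\alpha$ on a subset of $A$.*

*Proof.* Take a minimal nonempty pp-definable set $B$ such that $\mathfrak A|_B$ is smooth and linked. It is invariant under $\mathcal G$. If $B^2\not\subseteq{\to}$, apply Theorem 5 with $k=1$ to $\mathfrak A|_B$ and the restriction of $\mathcal G$ to $B$. Definitions over $B$ become definitions over $A$ when all variables are restricted to $B$. Item 1 would therefore contradict minimality, and item 2 holds. ∎

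Theorem 1 follows by Proposition 3. Indeed, a loopless digraph has no such set $B$, and a map preserving the orbit of a tuple that lists $A$ is bijective.

### C. Pseudoloops

**Theorem 7** ([1, Theorem 10]). *Suppose that $\mathfrak A$ is a smooth digraph with finite weak components, that $\mathcal G\le\operatorname{Aut}(\mathfrak A)$, and that $\mathfrak A/\mathcal G$ is loopless and of algebraic length 1. Then $\to$ pp-defines with parameters $\operatorname{OR}(\alpha,\alpha)$ for a proper equivalence $\alpha$ on a finite subset of $A$.*

This is the consequence for which ranks were introduced. Its deduction from Theorem 5 is in the Appendix. Theorem 2 follows by applying Proposition 3 to $\mathfrak A$ expanded by all singletons.

## IV. Proof of Theorem 5

Fix $\mathfrak A$, $\mathcal G$ and $k$ as in the theorem, with $A=\{1,\dots,n\}$. Call a ranked relation *$\emptyset$-definable* if it is rpp-definable from $\to_{01}$ and the orbits of $\mathcal G$. Call it *definable* if it has such a definition with parameters. Subsets of $A$ and equivalences are taken to be 0-ranked.

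**We assume that item 1 fails, and derive item 2.** After preparing two tools, we obtain in turn a central subset, a central equivalence, a definable $\operatorname{OR}(V,V)$ for a subset $V$, and finally item 2.

### A. Two tools

Let $\mathcal H$ be the set of all sequences $h=(h_i)_{i\in\mathbb Z}$ in $\mathcal G$ such that, for all $i$,
$$a\to b\quad\text{implies}\quad h_i(a)\to h_{i+1}(b).\tag{1}$$
It contains the identity and is closed under componentwise composition. Its elements have finite order, so it is a group. It acts on ranked tuples and relations, with $h_i$ acting on the coordinates of rank $i$. We write $\mathcal HS=\bigcup_{h\in\mathcal H}hS$, and call $S$ *invariant* if $\mathcal HS=S$.

A nonempty set $V\subseteq A$ is a *block* if each $hV$ is equal to $V$ or disjoint from it. The sets $hV$ are then the classes of the equivalence $\mathcal H(V^2)$ on $\mathcal HV$. This equivalence is proper unless $V$ is invariant.

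**Lemma 8** (Removing parameters). *If $S$ is definable, then $hS$ is definable for each $h\in\mathcal H$, and $\mathcal HS$ is $\emptyset$-definable.*

*Proof.* Let $\varphi$ define $S$. Both $h$ and $h^{-1}$ preserve every conjunct of $\varphi$ other than the singletons. So $hS$ is defined by $\varphi$ with each conjunct $x\in\{a\}$, for $x$ of rank $i$, replaced by $x\in\{h_i(a)\}$.

Choose $N$ so large that $[-N,N]$ contains the ranks used in $\varphi$, and that every sequence $(h_i)_{|i|\le N}$ in $\mathcal G$ satisfying (1) for $-N\le i<N$ agrees at those ranks with a member of $\mathcal H$. This is possible by König's lemma, since $\mathcal G$ is finite.

Introduce a variable $z^i_a$ of rank $i$ for each $a\in A$ and $|i|\le N$. Require that $(z^i_1,\dots,z^i_n)$ lie in the orbit of $(1,\dots,n)$, and that $z^i_a\to z^{i+1}_b$ whenever $a\to b$ and $i<N$. These conjuncts say exactly that the maps $a\mapsto z^i_a$ form a sequence as above. Add them to $\varphi$, replace each conjunct $x\in\{a\}$ of rank $i$ by $x=z^i_a$, and quantify the new variables. The result defines $\mathcal HS$. ∎

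The second tool is the only place where the failure of item 1 is used directly.

**Lemma 9** (From a subset to an equivalence). *Let $C$ be a nonempty proper $\emptyset$-definable subset of $A$. There are a proper equivalence $\alpha$ on a set $B\subseteq A$ and an $\emptyset$-definable relation $U(y,y',x_1,\dots,x_m)$ such that*
$$\exists\bar x\in A^m\ U\ \text{ defines }B^2,\qquad \exists\bar x\in C^m\ U\ \text{ defines }\alpha .$$
*Here $y,y'$ have rank 0, and all the $x_i$ have the same rank.*

*Proof.* Starting from $C$, take the image under $\to$ $k$ times, then the image under $\leftarrow$ $k$ times, and repeat. As $\mathfrak A$ is $k$-linked, we reach $A$. Let $D\neq A$ be the set obtained just before this first happens. Either every vertex has an in-neighbor in $D$, or every vertex has an out-neighbor in $D$. In both cases $D$ contains a directed cycle, so its smooth part $B$ is nonempty.

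This construction gives an rpp-formula $\psi$ for $B$ in the symbols $\to$ and $C$. If the conjuncts $C(v)$ are deleted, $\psi$ only asks for walks of prescribed shapes, and by smoothness it then holds at every vertex. Since item 1 fails, $\mathfrak A|_B$ is not $k$-linked.

Let $\lambda(y,z)$, with ranks $(0,k)$, say that there is a directed walk of length $k$ from $y$ to $z$ all of whose vertices satisfy $\psi$. Let $\varphi(y,y')$ be the 0-ranked formula for $n(\lambda+\lambda^{-1})$. For $r\in\mathbb Z$, obtain $\varphi_r$ from $\varphi$ by deleting the conjuncts $C(v)$ with $v$ of rank less than $r$.

All copies of $\lambda$ in $\varphi$ carry the same ranks, so they are all changed in the same way. Hence $\varphi_r$ defines a relation $n(M+M^{-1})$, where the domain of $M$ contains $B$. Its restriction $\alpha_r$ to $B$ is therefore an equivalence on $B$.

For small $r$ nothing is deleted, and $\alpha_r$ is the $k$-linkness equivalence of $\mathfrak A|_B$, which is proper. For large $r$ every $C(v)$ is deleted, so $\varphi_r$ defines $nL_k=A^2$. Thus $\alpha_r\ne B^2=\alpha_{r+1}$ for some $r$. Put $\alpha=\alpha_r$, and let $x_1,\dots,x_m$ be the variables $v$ of rank $r$ for which $C(v)$ occurs in $\varphi$. Take for $U$ the set of values of $(y,y',x_1,\dots,x_m)$ in the assignments to all variables that witness $\varphi_{r+1}(y,y')\wedge B(y)\wedge B(y')$. ∎

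### B. Constructing a central equivalence

**Definition 10.** A 0-ranked relation $S$ is *central in* $S'$ if there is a definable relation $R(\bar x,\bar w)$, called a *witness*, such that
$$\forall\bar w\ R\ \text{ defines }S,\qquad \exists\bar w\ R\ \text{ defines }S'.$$
The tuple $\bar w$ ranges over some power $A^p$ and may have any ranks.

The witness can always be chosen together with a tuple $\bar c$ such that
$$R(\bar x,h\bar c)\ \text{ defines }S\quad\text{for every }h\in\mathcal H.\tag{2}$$
To see this, replace $R$ by $\bigwedge_{j=1}^{n^p}R(\bar x,\bar w_j)$, which is again a witness, and let $\bar c$ list all of $A^p$. Then every $h\bar c$ also lists $A^p$.

**Lemma 11** (First step). *Some nonempty proper subset of $A$ is central in $A$.*

*Proof.* Put $R_0=(k{\to})$ and $R_{j+1}=R_j+R_j^{-1}$. Then $R_0\ne A^2$, while $R_j=2^{j-1}L_k=A^2$ for large $j$. So some $R=R_j$ satisfies $R\ne A^2=R+R^{-1}$. Both projections of $R$ equal $A$. Call $z$ a *common neighbor* of a set $X$ if $R(x,z)$ for all $x\in X$.

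If $A$ has common neighbors, they form a proper subset, which is central with witness $R^{-1}$.

Otherwise let $X$ be a set of least size with no common neighbor. Then $|X|\ge3$. Pick distinct $a,b\in X$ and put $Y=X\setminus\{a,b\}$. Let $P(x,w)$ be the definable relation "$Y\cup\{x,w\}$ has a common neighbor". By the choice of $X$, it holds if $x=w$ or $x\in Y$, and it fails for $(a,b)$. So $\exists w\,P$ defines $A$, and $\forall w\,P$ defines a set that contains $Y$ and omits $a$. ∎

**Lemma 12** (Second step). *Some proper equivalence $\alpha$ on a set $B\subseteq A$ is central in $B^2$.*

*Proof.* Let $C$ be a minimal nonempty set that is central in $A$. By Lemma 11, $C\ne A$. Take a witness $R$ and a tuple $\bar c$ as in (2). For $h\in\mathcal H$, the relation $R(x,\bar w)\wedge(hR)(x,\bar w')$ witnesses that $C\cap hC$ is central in $A$. By minimality, $C$ is a block.

*Case 1: $C$ is not invariant.* Then $\alpha=\mathcal H(C^2)$ is a proper equivalence on $B=\mathcal HC$. By Lemma 8, applied to $C$ and to $R(y,\bar w)\wedge R(y',\bar w)$, the following relation is definable:
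$$Q(y,y',\bar w)\ \equiv\ B(y)\wedge B(y')\wedge\exists h\in\mathcal H\ \big[(hR)(y,\bar w)\wedge(hR)(y',\bar w)\big].$$
Let $y\in hC$ and $y'\in B$. Then $(hR)(y,\bar w)$ holds for all $\bar w$. Also $(hR)(y',\bar w)$ holds for some $\bar w$, and for all $\bar w$ if $y'\in hC$. So $\exists\bar w\,Q$ defines $B^2$, and $\forall\bar w\,Q$ holds on $\alpha$. Conversely, $(hR)(x,\bar c)$ defines $hC$ by (2), so $Q(y,y',\bar c)$ implies $\alpha(y,y')$.

*Case 2: $C$ is invariant.* Then $C$ is $\emptyset$-definable by Lemma 8. Take $\alpha$, $B$ and $U$ from Lemma 9, and put
$$Q(y,y',\bar w_1,\dots,\bar w_m)\ \equiv\ \exists\bar x\ \Big[U(y,y',\bar x)\wedge\bigwedge_{i=1}^mR(x_i,\bar w_i)\Big].$$
Every $x_i$ is related to some $\bar w_i$, so $\exists\bar w_1\dots\bar w_m\,Q$ defines $B^2$. If $\alpha(y,y')$, we can choose $\bar x\in C^m$, and $Q$ holds for all $\bar w_i$. Conversely, $Q(y,y',\bar c,\dots,\bar c)$ forces $\bar x\in C^m$, and hence $\alpha(y,y')$. ∎

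### C. Constructing a disjunction

**Lemma 13** (Third step). *For some nonempty $V\subsetneq A$, the 0-ranked relation $\operatorname{OR}(V,V)$ is definable.*

*Proof.* Let $Q$ be a witness for Lemma 12. For $y,y'\in B$ put $W(y,y')=\{\bar w\in A^p: Q(y,y',\bar w)\}$. This set is nonempty, and it equals $A^p$ exactly when $\alpha(y,y')$. Choose $(a,b)\in B^2\setminus\alpha$ with $W=W(a,b)$ as large as possible. The condition
$$\exists y\in B\ \big[\,W\cup\{\bar w\}\subseteq W(a,y)\ \wedge\ W\cup\{\bar w'\}\subseteq W(y,b)\,\big]$$
on $(\bar w,\bar w')$ is definable, because each inclusion is a conjunction of instances of $Q$.

We claim that it defines $\operatorname{OR}(W,W)$. If $\bar w\in W$ take $y=b$, and if $\bar w'\in W$ take $y=a$. Conversely, by transitivity one of $(a,y)$ and $(y,b)$ lies outside $\alpha$. The choice of $W$ then gives $\bar w\in W$ or $\bar w'\in W$.

Since $\emptyset\ne W\ne A^p$, some tuple in $W$ and some tuple outside $W$ differ in only one coordinate. In both $\bar w$ and $\bar w'$, fix all other coordinates at the common values of these two tuples. What remains is $\operatorname{OR}(V,V)$ for a nonempty $V\subsetneq A$. Its two variables have the same rank, which we shift to 0. ∎

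**Lemma 14** (Last step). *Item 2 of Theorem 5 holds.*

*Proof.* Take a minimal set $V$ as in Lemma 13, and put $T_m=\mathcal H(V^m)$ for $m\ge 1$. By distributivity, $\bigwedge_{i,j}\operatorname{OR}(V,V)(x_i,x'_j)$ defines $\operatorname{OR}(V^m,V^m)$. Unions commute with disjunctions, so Lemma 8 shows that
$$\operatorname{OR}(T_m,T_m)=\mathcal H\operatorname{OR}(V^m,V^m)\subseteq A^{2m}\quad\text{is $\emptyset$-definable.}\tag{3}$$
By the same lemma, so is $T_1$.

Let $m=|V|+1$, and let $\bar d$ list a translate $hV$. All translates have the same size, so $T_m(\bar d,x)$ holds exactly when $x\in hV$. Substituting such lists on the two sides of (3), we see that $\operatorname{OR}(hV,h'V)$ is definable for all $h,h'\in\mathcal H$. The relation $\operatorname{OR}(V\cap hV,\,V\cap hV)$ is the intersection of four of these. By minimality, $V$ is a block.

*Case 1: $V$ is not invariant.* Then $T_2$ is a proper equivalence on $T_1$. Take $m=2$ in (3) and restrict all four variables to $T_1$. This gives item 2.

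*Case 2: $V$ is invariant.* Then $T_m=V^m$, so $V$ and all the relations $\operatorname{OR}(V^m,V^m)$ are $\emptyset$-definable. Take $\alpha$, $B$ and $U$ from Lemma 9 with $C=V$, and consider
$$\exists\bar x,\bar x'\ \big[U(y,y',\bar x)\wedge U(z,z',\bar x')\wedge\operatorname{OR}(V^m,V^m)(\bar x,\bar x')\big].$$
This is an rpp-formula, since all entries of $\bar x$ and $\bar x'$ have one rank. Its free variables have rank 0, and it defines $(\alpha\times B^2)\cup(B^2\times\alpha)=\operatorname{OR}(\alpha,\alpha)$. ∎

This completes the proof of Theorem 5.

## V. Conclusion

Beyond the removal of parameters, the group enters the proof through one observation, made twice: a minimal set is a block, and a block is either invariant or a class of a proper invariant equivalence.

Finiteness is used throughout, most visibly in the orbit of a tuple that lists the whole domain. The argument therefore does not address the problem, posed in [1], of a pseudoloop theorem for $\omega$-categorical digraphs whose factor has algebraic length 1. It would be interesting to know whether blocks can be used there when only finitely many parameters are available.

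## Appendix: Proofs deferred from Sections II and III

Neither argument is new, and neither is used in the proof of Theorem 5. Both follow [1], which takes the last case of the second from [4, Claim 3.11].

### A. Proof of Proposition 3

We use the following theorem [8], [11]. A finite structure pp-interprets every finite structure if and only if there is a map from its polymorphisms to the projections on $\{0,1\}$ that preserves arities, projections and composition. (A polymorphism is an operation preserving all relations of the structure, and hence all pp-definable ones.)

Identifying variables in $\operatorname{OR}(\alpha,\alpha)$ defines $\alpha$ and its domain $B$. So each polymorphism $f$ induces an operation $f'$ on $B/\alpha$ that preserves the relation $x=x'\vee y=y'$.

Suppose that $f'$ depends on two coordinates $i\ne j$. Choose $\bar a,\bar a'$ differing only at $i$, and $\bar b,\bar b'$ differing only at $j$, with $f'(\bar a)\ne f'(\bar a')$ and $f'(\bar b)\ne f'(\bar b')$. Every $(a_l,a'_l,b_l,b'_l)$ satisfies the disjunction, but the image under $f'$ does not, a contradiction.

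The endomorphism $f(x,\dots,x)$ is bijective and so permutes $B$. Hence $f'$ is a permutation of $B/\alpha$ applied to one variable, and this variable is unique because $\alpha$ is proper. Sending $f$ to the projection onto this variable gives the required map. ∎

### B. Proof of Theorem 7

Lift a closed walk of algebraic length 1 in $\mathfrak A/\mathcal G$, edge by edge, to a walk in $\mathfrak A$ from a vertex $a$ to a vertex $b$. Then $g(b)=a$ for some $g\in\mathcal G$. Define $x\Rightarrow y$ by $x\to g^{-1}(y)$. The digraph $(A;\Rightarrow)$ is smooth, and it is loopless because $\mathfrak A/\mathcal G$ is.

We have $x\to y$ if and only if $g^i(x)\Rightarrow g^{i+1}(y)$. So applying $g^i$ to the values and parameters of rank $i$ matches the solutions of an rpp-formula in $\to$ with those of the corresponding formula in $\Rightarrow$. Values of rank 0 are not moved. It therefore suffices to rpp-define a 0-ranked $\operatorname{OR}(\alpha,\alpha)$ from $\Rightarrow_{01}$ with parameters.

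The same substitution turns the walk from $a$ to $b$ into a closed $\Rightarrow$-walk of algebraic length 1 at $a$. The $\to$-component of $a$ contains $b$, so $g$ maps it onto itself. It thus contains the $\Rightarrow$-component of $a$, which is therefore finite.

From now on all notions refer to $\Rightarrow$, and "definable" means rpp-definable from $\Rightarrow_{01}$ with parameters. Call a finite nonempty set *good* if it is definable and induces a smooth digraph that is $k$-linked for some $k$. If a definable set $D$ induces a smooth digraph, then each finite weak component of $D$ of algebraic length 1 is good. Indeed, it is $k$-linked for some $k$ by Fact 4, and a long enough chain of $k$-links inside $D$, starting at a parameter, defines it. Taking $D=A$ shows that good sets exist.

Let $B$ be a minimal good set, and let $k$ be least such that $B$ is $k$-linked. All walks below are taken inside $B$. If some ordered pair in $B$ is not joined by a directed walk of length $k$, apply Theorem 5 to $B$ and the trivial group, whose orbits are definable with parameters. Item 1 contradicts minimality, and item 2 is our goal.

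It remains to exclude the case that all ordered pairs are so joined. Then $k\ge2$, as there are no loops. Let $E\subsetneq B$ be a class of the $(k-1)$-linkness equivalence of $B$; it is definable. Fix a vertex $z$ reached from $E$ in $k-1$ forward steps. For any $x\in B$, the second vertex of a directed walk of length $k$ from $x$ to $z$ lies in $E$. So every vertex of $B$ has an out-neighbor in $E$, and $E$ contains a periodic walk $x_0\Rightarrow x_1\Rightarrow\cdots$.

Choose a walk $x_0\Rightarrow y_1\Rightarrow\dots\Rightarrow y_k=x_{k-1}$. Both $y_j$ and $x_{j-1}$ reach $x_{k+j-2}$ in $k-1$ steps, so $y_j\in E$. We now have directed walks of lengths $k$ and $k-1$ from $x_0$ to $x_{k-1}$. Both lie in the smooth part of $E$, and together they form a closed walk of algebraic length 1. The component of the smooth part that contains them is good, contrary to the minimality of $B$. ∎
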